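\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{enumitem}

\begin{document}

\title[A Short Impossibility Proof for EFX]{Deterministic Mechanisms without Money for EFX Allocations: A Short Impossibility Proof for Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents with additive valuations can always divide indivisible goods so that the result is envy-free up to any good (EFX). Padala and Gujar showed that no deterministic strategy-proof mechanism without money can allocate all the goods and guarantee EFX, even when there are only four goods. Their proof lists the EFX allocations of tuned numerical instances. For five or more goods they rely on a result derived from the characterization of all two-agent truthful mechanisms.

We give one short, self-contained proof for two agents and any number $m\ge4$ of goods. It lists no allocations, and its only misreport is to copy the other agent. It also shows that the impossibility persists when every good is worth $1$ or $m$ and EFX is required only for identical reports. We then give a short proof of Padala and Gujar's positive result for single-minded agents, with ties broken in a fixed order.
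\end{abstract}

\maketitle

\section{Introduction}

When heirs divide an estate, the procedure they use sees only the values they declare. Its fairness guarantee means little if an heir profits from a false declaration. An auctioneer could discourage this with prices, but many division problems do not allow payments. One therefore asks which fairness guarantees an allocation rule can offer while making honesty optimal on its own.

With indivisible goods some envy may be unavoidable. The usual relaxations are \emph{envy-freeness up to one good} (EF1) \cite{lipton,budish}, the stronger \emph{envy-freeness up to any good} (EFX) \cite{caragiannis}, and the \emph{maximin share} (MMS) \cite{budish}. Two agents always have an EFX allocation \cite{plaut}, so for them any obstacle to EFX comes from incentives.

\subsection{Strategy-Proofness and Fairness}

A mechanism is \emph{strategy-proof} (SP) if no agent ever gains by misreporting. Unless we say otherwise, mechanisms are deterministic, use no money and allocate every good.

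Lipton et al.~\cite{lipton} show that an SP mechanism cannot minimize envy. For two additive agents and $m\ge4$ goods, Amanatidis, Birmpas and Markakis~\cite{abm} rule out any guarantee above half of the MMS. Babaioff and Frosh~\cite{bf} give bounds on MMS for randomized mechanisms. For a divisible good and two agents, Bhattacharya and Khare~\cite{bk} find that three preferences can already make SP, envy-freeness and efficiency incompatible.

\subsubsection*{SP Mechanisms for EFX}
Amanatidis et al.~\cite{abcm} characterize the SP mechanisms for two additive agents. They deduce that EF1, and hence EFX, cannot be guaranteed when $m\ge5$. Padala and Gujar~\cite{pg} prove that EFX fails already at $m=4$. They determine which of the sixteen allocations are EFX at a numerical profile, repeat this after a numerical misreport, and compare the two lists. A third profile is handled by symmetry. This is the simplest earlier proof that we know. They also show that a serial dictatorship is SP and EFX for single-minded agents.

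\subsection{Our Contribution}

\begin{enumerate}[leftmargin=*]
\item We prove the impossibility of SP and EFX for two additive agents and all $m\ge4$ at once (Theorem~\ref{thm:main}). The proof invokes no earlier result. It uses EFX only for identical reports of two kinds: all goods are equal, or one good outweighs the rest. In both cases the consequence of EFX is immediate. It uses SP in a single claim, where each agent may copy the other's report.
\item Changing one number in the proof shows that, in the same setting, the best approximation of EFX is exactly $1/(m-2)$ (Corollary~\ref{cor:approx}).
\item For single-minded agents and a fixed tie-breaking order, we derive all the guarantees of the serial dictatorship of \cite{pg} from one blocking good (Theorem~\ref{thm:sd}).
\end{enumerate}

Table~\ref{tab:compare} compares the impossibility proofs. Ours passes through six profiles, against three in \cite{pg}, because its claim is applied three times. The saving is that it needs no tuned instance, no search through allocations and no separate argument for larger $m$.

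Several ingredients have precedents. Profiles in which both agents value one good above all the others together are used in the Control Lemma of \cite[Lemma~3.8]{abcm}. The MMS proof of \cite[Lemma~3.5]{abm} uses a long chain of profiles to confine an agent to single goods, and then reaches a contradiction from the valuation $(1,1,1,1)$. Our claim is in the spirit of both arguments. What we add is that, under EFX, copying links identical profiles directly, and three such links are contradictory.

\begin{table*}[t]
\centering
\begin{tabular}{|l|c|l|l|}
\hline
Proof & Goods & Values of the goods & What the reader has to verify \\
\hline
Amanatidis et al.~\cite{abcm} (via EF1) & $m\ge5$ & positive reals & a characterization of all SP mechanisms \\
Padala and Gujar~\cite{pg} & $m=4$ & $15,20,25,40,70,90,100$ & which of $16$ allocations are EFX, at two profiles \\
Theorem~\ref{thm:main} & $m\ge4$ & $1$ and $m$ & two one-line facts about EFX and one claim \\
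\hline
\end{tabular}
\caption{Proofs that SP and EFX Are Incompatible for Two Additive Agents}
\label{tab:compare}
\end{table*}

\section{Preliminaries}

\subsection{Notation}
The model is that of \cite{pg}.
\begin{itemize}[leftmargin=*]
\item There are $n$ agents and a set $M$ of $m$ indivisible goods.
\item Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$. A \emph{profile} lists one valuation for each agent.
\item $v_i$ is \emph{additive} if $v_i(S)=\sum_{g\in S}v_i(\{g\})$ for all $S\subseteq M$.
\item $v_i$ is \emph{single-minded} with desired set $D_i$ if it equals a constant $c>0$ on the supersets of $D_i$ and is $0$ elsewhere.
\item An \emph{allocation} $(A_1,\dots,A_n)$ is a partition of $M$ into bundles, which may be empty. Agent $i$ gets $A_i$.
\end{itemize}

\subsection{Fairness Definitions}

\begin{definition}[EFX and EF1]
An allocation is EFX if, for all agents $i,j$ and every $g\in A_j$,
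\[ v_i(A_i)\ \ge\ v_i(A_j\setminus\{g\}). \]
It is EF1 if, for all $i,j$ with $A_j\ne\emptyset$, this holds for some $g\in A_j$. For $0<\alpha\le1$, it is $\alpha$-EFX if it satisfies the EFX inequalities with the right side multiplied by $\alpha$.
\end{definition}

Some authors remove only goods of positive value in the definition of EFX. All values in the proof of Theorem~\ref{thm:main} are positive, so it covers both conventions.

\begin{definition}[MMS]
The maximin share of agent $i$ is the maximum of $\min_j v_i(B_j)$ over all allocations $(B_1,\dots,B_n)$. An allocation is MMS if every agent gets at least her maximin share.
\end{definition}

\subsection{Strategy-Proof Mechanisms}

A \emph{mechanism} assigns an allocation $A(v)$ to each reported profile $v$. We say that agent $i$ gets $A_i(v)$ \emph{at} $v$.

\begin{definition}[SP]
A mechanism is SP if, for every agent $i$, valuation $v_i$, misreport $v_i'$ and reports $v_{-i}$ of the others,
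\[ v_i\big(A_i(v_i,v_{-i})\big)\ \ge\ v_i\big(A_i(v_i',v_{-i})\big). \]
\end{definition}

\section{Impossibility of Strategy-Proof EFX for Additive Valuations}

\subsection{EFX}

\begin{theorem}\label{thm:main}
For two agents with additive valuations and $m\ge4$ goods, no deterministic mechanism that allocates all the goods is both SP and EFX. This remains true if each good's value, true or reported, is $1$ or $m$, and EFX is required only when the two reports are identical.
\end{theorem}

\begin{proof}
Suppose there is such a mechanism. Let $f$ value every good at $1$. For a good $g$, let $h_g$ value $g$ at $m$ and every other good at $1$, so that $g$ outweighs all the others together. EFX gives two facts.
\begin{itemize}[leftmargin=*]
\item At $(f,f)$ each agent gets at least two goods, since an agent with at most one would face a bundle of at least three.
\item At $(h_g,h_g)$ some agent gets $M\setminus\{g\}$, since a bundle with $g$ and another good would still be envied without that other good.
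\end{itemize}

\noindent\textbf{Claim.} \emph{Let $w$ be any of these valuations. An agent whose bundle at $(w,w)$ contains $g$ and another good gets $M\setminus\{g\}$ at $(h_g,h_g)$.}

\smallskip
If not, it is her opponent who gets $M\setminus\{g\}$ at $(h_g,h_g)$. Consider the profile where she has valuation $h_g$ and he has $w$. By copying his report she would get more than the value of $g$. By SP she gets more than the value of $g$ when truthful too, so her bundle contains $g$ and another good. This leaves him a proper subset of $M\setminus\{g\}$. By copying her report he would get all of $M\setminus\{g\}$, contrary to SP. This proves the claim.

\smallskip
At $(f,f)$, choose a good $a$ held by agent~1 and a good $b$ held by agent~2. By the claim, agent~1 gets $M\setminus\{a\}$ at $(h_a,h_a)$, and agent~2 gets $M\setminus\{b\}$ at $(h_b,h_b)$. But $M\setminus\{a\}$ contains $b$ and another good. By the claim with $w=h_a$, agent~1 also gets $M\setminus\{b\}$ at $(h_b,h_b)$, a contradiction.
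\end{proof}

\subsection{Tightness and Approximate EFX}

Consider the mechanism that gives agent~1 her favorite good and agent~2 everything else \cite{abm}. It is SP, since agent~1 gets one good whatever she reports, and the report of agent~2 is ignored. Agent~2 faces a single good, so her EFX condition holds. After one removal, agent~1 faces $m-2$ goods, none better than her own. The mechanism is therefore EFX for $m\le3$ and $\frac1{m-2}$-EFX for $m\ge4$. In particular, Theorem~\ref{thm:main} needs its four goods.

\begin{corollary}\label{cor:approx}
For two additive agents and $m\ge4$ goods, a deterministic SP mechanism that allocates all the goods can guarantee $\alpha$-EFX if and only if $\alpha\le\frac1{m-2}$.
\end{corollary}

\begin{proof}
The mechanism above gives one direction. For the other, let $\alpha>\frac1{m-2}$ and repeat the proof of Theorem~\ref{thm:main} with $h_g(\{g\})=m^2$. The first fact follows from $\alpha$-EFX because $1<\alpha(m-2)$, and the second because $m-2<\alpha m^2$. The rest of the proof is unchanged.
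\end{proof}

\section{Single-Minded Agents}

We turn to the positive result of \cite{pg}. Each agent reports a desired set, and the \emph{Serial Dictatorship} mechanism (SD) runs as follows.
\begin{itemize}[leftmargin=*]
\item Sort the agents by increasing size of their reported sets, breaking ties in an order fixed in advance.
\item In turn, each agent but the last takes her reported set if all of it is still available, and takes nothing otherwise.
\item The last agent gets the goods that remain.
\end{itemize}
This fixes two details that the pseudocode in \cite{pg} leaves open: how ties are broken, and who gets the surplus goods when the last agent's set is available. The incentive argument below is the familiar one for greedy allocation to single-minded bidders \cite{los}.

\begin{theorem}[\cite{pg}]\label{thm:sd}
For single-minded agents, SD with a fixed tie-breaking order is SP, EFX, EF1 and MMS.
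\end{theorem}

\begin{proof}
Fix the other reports and let agent $i$ report $D_i$ truthfully. If her bundle contains $D_i$, she has her highest possible value, and all four conditions hold for her. Otherwise an earlier agent took some good $x\in D_i$.

The earlier agents hold at most $|D_i|$ goods each, and all other bundles miss $x$. Hence no bundle properly contains $D_i$, which gives EFX and EF1 for $i$. As $n\ge2$ here, every allocation has a bundle that misses $x$, so her maximin share is $0$.

If a misreport moves her earlier in the order, then it has fewer than $|D_i|$ goods and she is not last, so her bundle is too small to contain $D_i$. Under any other misreport her former predecessors act as before, and $x$ is gone before her turn. Thus she cannot gain.
\end{proof}

\noindent\emph{Note (Proportionality).} If some allocation gives every agent $i$ value at least $v_i(M)/n$, then the desired sets are pairwise disjoint, and SD satisfies everyone.

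\section{Future Work and Conclusion}

For two additive agents and at least four goods, a deterministic mechanism that allocates everything cannot be both SP and EFX. The proof needs only what EFX says about identical reports and the freedom of each agent to copy the other. It relies on the fact that one agent's bundle determines the other's. It would be interesting to know whether an equally short argument works for three or more agents.

\begin{thebibliography}{10}

\bibitem{abcm}
G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis.
Truthful allocation mechanisms without payments: Characterization and implications on fairness.
In \emph{Proc.\ EC}, 545--562, 2017. arXiv:1705.10706.

\bibitem{abm}
G.~Amanatidis, G.~Birmpas, and E.~Markakis.
On truthful mechanisms for maximin share allocations.
In \emph{Proc.\ IJCAI}, 2016. arXiv:1605.04026.

\bibitem{bf}
M.~Babaioff and G.~Frosh.
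On the limitations of truthful maximin share approximation.
arXiv:2611.41740, 2026.

\bibitem{bk}
M.~Bhattacharya and O.~Khare.
Envy-free, efficient and strategy-proof division of a heterogeneous good between two agents.
arXiv:2606.06059, 2026.

\bibitem{budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy} 119(6), 2011.

\bibitem{caragiannis}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation} 7(3), 2019.

\bibitem{los}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions.
\emph{Journal of the ACM} 49(5), 2002.

\bibitem{lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
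In \emph{Proc.\ EC}, 2004.

\bibitem{pg}
M.~Padala and S.~Gujar.
Mechanism design without money for fair allocations.
arXiv:2112.07255, 2021.

\bibitem{plaut}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations.
\emph{SIAM Journal on Discrete Mathematics} 34(2), 2020.

\end{thebibliography}

\end{document}
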